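\documentclass[english,10pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rmin}{\R_+\cup\{+\infty\}}
\newcommand{\conv}{*}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{defi}{Definition}

\title{A short proof of the per-flow guarantee\\ for sub-additive service curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network Calculus bounds the delay of a flow by computing the service that the other flows leave to it. The usual formula for this service is $(\beta-\alpha)_+$, where $\beta$ is the service curve of the server and $\alpha$ an arrival curve of the cross traffic. It is classically proved for strict service curves.

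Bouillard recently showed that the formula also holds for (min,plus) service curves that are sub-additive. Her proof studies the minimizers of a convolution in order to find a time when the server is empty.

We give a direct proof, made of two chains of inequalities. It involves no minimizer and no empty time, and uses neither the left-continuity nor the monotonicity of $\beta$. We also show that the formula fails on some trajectory whenever a non-decreasing $\beta$, null at $0$, is not sub-additive.
\end{abstract}

\section{Introduction}

In a network with deterministic guarantees, a server is usually shared by many flows, while each flow has its own deadline. Network Calculus~\cite{Cruz91, Chang2000, LT2001, BBL18} handles this by turning the service curve of the aggregate into a service curve for each flow.

\paragraph{Per-flow service curves.}
When the order of service is unknown (\emph{blind multiplexing}), a server with a \emph{strict} service curve $\beta$ leaves the service curve $(\beta-\alpha_2)_+$ to flow~1, where $\alpha_2$ is an arrival curve of the competing flow~2~\cite{LT2001, BBL18}. Strictness is a real restriction~\cite{BJT10}, and is lost by concatenation~\cite{Bou11}. Without it, the standard computation only gives $\beta-\alpha_2$, which can be negative. Hamscher et al.~\cite{HCS24, HWS25} obtain performance bounds from this function by assuming that the arrivals are also bounded from below.

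\paragraph{The sub-additive case.}
Bouillard~\cite[Theorem~4]{Bou26} proved that sub-additivity of $\beta$ can replace strictness. This covers constant rates, as well as the throttles that model window-flow control~\cite{ACOR99}. Her proof, the only one we know of, reduces the question to the argument for strict service curves. Most of its work goes into finding a substitute for the start of the backlogged period.

\paragraph{Contributions:}
We show that no such substitute is needed. When $\beta$ is sub-additive, the arrival process $A_2$ of the cross traffic can be replaced by $A_2\conv\beta$ at one place in the standard computation, and the positive part follows. Our results are the following.
\begin{itemize}
\item We prove Bouillard's theorem for every sub-additive (min,plus) service curve with values in $\Rmin$, from the definitions alone (Section~\ref{sec:sub}). The same lines give the curve $\beta-\alpha_2\conv\beta$, which can be larger.
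\item We prove a converse: among non-decreasing functions null at $0$, only the sub-additive ones make the formula valid on every trajectory (Section~\ref{sec:conv}).
\item For $\beta$ also non-decreasing and left-continuous, we recover the property of sub-additive servers that~\cite{Bou26} uses in tandem networks (Section~\ref{sec:tandem}).
\end{itemize}
The new proof consists of Lemma~\ref{lem:key} and Theorem~\ref{th:main}, and does not depend on what follows them.

\section{Network Calculus framework}

We use the model of~\cite{Bou26}. We write $x_+=\max(x,0)$. The (min,plus) convolution of two functions $f,g:\R_+\to\Rmin$ is
$$f\conv g(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\}.$$
It is monotone in each argument. It is also associative, as both $(f\conv g)\conv h(t)$ and $f\conv(g\conv h)(t)$ are the infimum of $f(x)+g(y)+h(z)$ over $x,y,z\geq 0$ with $x+y+z=t$. In formulas, $\conv$ takes precedence over $+$ and $-$.

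\paragraph{Trajectory:}
A \emph{cumulative process} is a non-decreasing, left-continuous function from $\R_+$ to $\R_+$ that is null at $0$. A \emph{trajectory} of a server crossed by two flows consists of cumulative processes $A_1,A_2$ (the arrivals) and $D_1,D_2$ (the departures) such that $D_i\le A_i$ for $i=1,2$. We set $A=A_1+A_2$ and $D=D_1+D_2$. Nothing is assumed about the scheduling. If there are more flows, flow~2 stands for the sum of all flows other than flow~1.

\paragraph{Arrival curve:}
A function $\alpha_i:\R_+\to\Rmin$ is an arrival curve of flow $i$ if $A_i(t)-A_i(s)\le\alpha_i(t-s)$ for all $0\le s\le t$. An example is the token bucket $\gamma_{r,b}$, equal to $0$ at $0$ and to $b+rt$ at $t>0$.

\paragraph{(min,plus) service curve:}
The server offers the (min,plus) service curve $\beta:\R_+\to\Rmin$ if its trajectories satisfy $D\ge A\conv\beta$. At $t=0$, this forces $\beta(0)=0$. Likewise, $\beta_1$ is a (min,plus) service curve for flow~1 if $D_1\ge A_1\conv\beta_1$. As in~\cite[Theorem~4]{Bou26}, the function $\beta_1$ need not be non-decreasing.

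A difference $\beta(t)-x$ is taken to be $+\infty$ whenever $\beta(t)=+\infty$, even if $x=+\infty$. Any other convention would only weaken Theorem~\ref{th:main}.

\section{The origin of the negative values}
\label{sec:neg}

Let us recall the standard computation for an arbitrary (min,plus) service curve (see~\cite{HCS24} or~\cite[Section~3.1]{Bou26}). Since $D_2\le A_2$, we have
\begin{equation}
\label{eq:basic}
A\conv\beta\le D_1+A_2,
\end{equation}
that is, for all $t\ge0$,
\begin{equation}
\label{eq:std}
D_1(t)\ge\inf_{0\le s\le t}\big\{A_1(s)+\beta(t-s)-[A_2(t)-A_2(s)]\big\}.
\end{equation}
The square bracket is the service charged to flow~2. It is at most $\alpha_2(t-s)$, which gives the curve $\beta-\alpha_2$. Negative values appear because the bracket can exceed $\beta(t-s)$: flow~2 is then charged more than the whole service.

The usual remedy is to work at a time $s$ when the server is empty, so that also $D_1(t)\ge D_1(s)=A_1(s)$. In the next section we make the bracket smaller instead, for all $s$ at once.

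\section{Per-flow service with a sub-additive curve}
\label{sec:sub}

\begin{defi}[sub-additive function]
A function $\beta:\R_+\to\Rmin$ is sub-additive if $\beta(x+y)\le\beta(x)+\beta(y)$ for all $x,y\ge0$, or equivalently if $\beta\le\beta\conv\beta$.
\end{defi}

For such a function, Inequality~\eqref{eq:basic} improves when it is convolved with $\beta$.

\begin{lemma}
\label{lem:key}
If the server offers a sub-additive (min,plus) service curve $\beta$, then $A\conv\beta\le D_1+A_2\conv\beta$.
\end{lemma}

\begin{proof}
We have
$$A\conv\beta\;\le\;(A\conv\beta)\conv\beta\;\le\;(D_1+A_2)\conv\beta\;\le\;D_1+A_2\conv\beta.$$
The first inequality comes from $\beta\le\beta\conv\beta$, and the second from~\eqref{eq:basic}. The third holds because $D_1(s)\le D_1(t)$ for $s\le t$.
\end{proof}

The main result of~\cite{Bou26} now follows by repeating the standard computation.

\begin{theorem}[{Bouillard~\cite[Theorem~4]{Bou26}, for $\beta$ non-decreasing and left-continuous}]
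\label{th:main}
Let two flows share a server that offers a sub-additive (min,plus) service curve $\beta:\R_+\to\Rmin$, and let $\alpha_2$ be an arrival curve of flow~2. Then flow~1 is offered the (min,plus) service curve $(\beta-\alpha_2)_+$.
\end{theorem}

\begin{proof}
Let $B=A_2\conv\beta$. As $\beta(0)=0$, we have $B\le A_2$, so $B$ is finite. For $0\le s\le t$, the difference $B(t)-A_2(s)$ is at most $\alpha_2(t-s)$ because $B\le A_2$, and at most $\beta(t-s)$ by definition of $B$. Hence Lemma~\ref{lem:key} gives
\begin{align}
D_1(t)\;\ge\;A\conv\beta(t)-B(t)
&=\inf_{0\le s\le t}\big\{A_1(s)+\beta(t-s)-[B(t)-A_2(s)]\big\}\label{eq:main}\\
&\ge\inf_{0\le s\le t}\big\{A_1(s)+(\beta-\alpha_2)_+(t-s)\big\}.\notag
\end{align}
This is $D_1\ge A_1\conv(\beta-\alpha_2)_+$.
\end{proof}

The two bounds on the bracket can be merged into one.

\begin{corollary}
\label{cor:better}
Under the hypotheses of Theorem~\ref{th:main}, and with the normalization $\alpha_2(0)=0$, flow~1 is offered the (min,plus) service curve $\beta-\alpha_2\conv\beta$, and $\beta-\alpha_2\conv\beta\ge(\beta-\alpha_2)_+$.
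\end{corollary}

\begin{proof}
For $s\le v\le t$, we have $B(t)\le A_2(v)+\beta(t-v)\le A_2(s)+\alpha_2(v-s)+\beta(t-v)$. Taking the infimum over $v$ shows that the bracket in~\eqref{eq:main} is at most $\alpha_2\conv\beta(t-s)$. Moreover $\alpha_2\conv\beta\le\min(\alpha_2,\beta)$, as both functions are null at $0$.
\end{proof}

\begin{example}
For a constant rate $\beta(t)=Rt$, Corollary~\ref{cor:better} gives the curve $t\mapsto\sup_{0\le u\le t}\{Ru-\alpha_2(u)\}$. With $R=2$ and $\alpha_2(t)=\lceil t\rceil$, its value at $t=5/4$ is $1$, whereas $(\beta-\alpha_2)_+(5/4)=1/2$.
\end{example}

\paragraph{Comparison with the original proof.}
The proof in~\cite{Bou26} has four steps.
\begin{enumerate}
\item The infimum defining $A\conv\beta(t)$ is attained, by~\cite[Prop.~3.10]{BBL18}.
\item The supremum $u(t)$ of the minimizers is a minimizer, by a limit argument (Lemma~2 there).
\item The server is empty at time $u(t)$, by a reduction to $D=A\conv\beta$ and a contradiction involving $u(u(t))$ (Lemma~5 there).
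\item The computation for strict service curves is carried out from time $u(t)$.
\end{enumerate}
The proof of Theorem~\ref{th:main} is comparable to step~4 alone, and the single line of Lemma~\ref{lem:key} replaces steps 1--3.

One could drop step~2 by working with an arbitrary minimizer. That approach would still need a time $s$ with $D(t)\ge A(s)+\beta(t-s)$, and such a time need not exist under the hypotheses of Theorem~\ref{th:main}. For instance, take the sub-additive function with $\beta(0)=0$ and $\beta(t)=\lfloor t\rfloor+1$ for $t>0$, and let $A(t)=2t$ and $D=A\conv\beta$, which is continuous. Then $D(1)=1$, while $A(s)+\beta(1-s)>1$ for all $s\in[0,1]$.

\paragraph{Relation to classical results.}
The process $A_2\conv\beta$ is the output of a greedy shaper fed with flow~2 alone. The first inequality in the proof of Lemma~\ref{lem:key} is the well-known fact that the output of such a shaper is $\beta$-constrained~\cite{Chang2000, LT2001}. This fact is also Lemma~3 of~\cite{Bou26}, and sub-additivity plays the same role in step~3 above. For a work-conserving constant-rate link that gives preemptive priority to flow~2, the equality $D_1=A\conv\beta-A_2\conv\beta$ is the familiar expression of the low-priority output. Lemma~\ref{lem:key} says that this expression remains a lower bound for any sub-additive service curve and any scheduling.

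\section{Necessity of sub-additivity}
\label{sec:conv}

It is known that the formula $(\beta-\alpha_2)_+$ can fail for a (min,plus) service curve~\cite{LT2001, Bou26}. Two bursts are enough to make it fail for every non-decreasing curve that Theorem~\ref{th:main} does not cover.

\begin{theorem}
\label{th:conv}
Let $\beta:\R_+\to\Rmin$ be non-decreasing, null at $0$, and not sub-additive. There is a trajectory, with token-bucket arrival curves $\alpha_1$ and $\alpha_2$, such that $D\ge A\conv\beta$ but $D_1(t)<A_1\conv(\beta-\alpha_2)_+(t)$ for some $t$.
\end{theorem}

\begin{proof}
There are $x,y>0$ and $\varepsilon>0$ such that $b_1=\beta(x)+\varepsilon$ and $b_2=\beta(y)+\varepsilon$ are finite and $b_1+b_2\le\beta(x+y)$. Consider the following processes, all null at $0$:
$$\begin{array}{c|ccc}
 & 0<t\le x & x<t\le x+y & t>x+y\\ \hline
A_1(t) & b_1 & b_1 & b_1\\
D_1(t) & \beta(x) & \beta(x) & b_1\\
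A_2(t)=D_2(t) & 0 & b_2 & b_2
\end{array}$$
They form a trajectory, and $\alpha_i=\gamma_{0,b_i}$ is an arrival curve of flow $i$. We have $D\ge A\conv\beta$, since
\begin{itemize}
\item for $0<t\le x$, $D(t)=\beta(x)\ge A(0)+\beta(t)$;
\item for $x<t\le x+y$, $D(t)=\beta(x)+b_2=b_1+\beta(y)\ge A(x)+\beta(t-x)$;
\item for $t=0$ and for $t>x+y$, $D(t)=A(t)+\beta(0)$.
\end{itemize}
Now consider the infimum defining $A_1\conv(\beta-\alpha_2)_+(x+y)$. The term $s=0$ equals $\beta(x+y)-b_2\ge b_1$, and each term $s>0$ is at least $A_1(s)=b_1$. But $D_1(x+y)=\beta(x)<b_1$.
\end{proof}

Theorem~\ref{th:conv} concerns this particular formula only. A smaller per-flow curve can still be obtained by applying Theorem~\ref{th:main} to a non-negative sub-additive function below $\beta$.

\section{Use-case: tandem networks}
\label{sec:tandem}

The Pay-Multiplexing-Only-Once analysis of~\cite[Section~5.3]{Bou26} also relies on the empty time $u(t)$, through case c) of its Lemma~7. The property used there follows from Lemma~\ref{lem:key} as well.

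\begin{corollary}
Let finitely many flows share a server that offers a sub-additive, non-decreasing and left-continuous (min,plus) service curve $\beta$. For each $t\ge0$, there is $s\in[0,t]$ such that $D(t)\ge A(s)+\beta(t-s)$ and $D_i(t)\ge A_i(s)$ for every flow $i$.
\end{corollary}

\begin{proof}
Non-decreasing left-continuous functions are lower semi-continuous, so $s\mapsto A(s)+\beta(t-s)$ has a minimizer $s$ in $[0,t]$. Then $D(t)\ge A\conv\beta(t)=A(s)+\beta(t-s)$. Take any flow as flow~1, and the sum of the others as flow~2. By Lemma~\ref{lem:key},
$$A(s)+\beta(t-s)\le D_1(t)+A_2\conv\beta(t)\le D_1(t)+A_2(s)+\beta(t-s).$$
As $\beta(t-s)\le D(t)$ is finite, we get $A_1(s)\le D_1(t)$.
\end{proof}

\section{Conclusion}

For a sub-additive (min,plus) service curve, one more convolution turns the elementary bound $A\conv\beta\le D_1+A_2$ into $A\conv\beta\le D_1+A_2\conv\beta$. The standard computation then yields Bouillard's per-flow service curve $(\beta-\alpha_2)_+$, with no study of the times when the server is empty. Among non-decreasing (min,plus) service curves, the sub-additive ones are exactly those for which this formula holds on every trajectory.

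\begin{thebibliography}{10}

\bibitem{ACOR99}
R.~Agrawal, R.~L. Cruz, C.~Okino, and R.~Rajan.
Performance bounds for flow control protocols.
\emph{IEEE/ACM Transactions on Networking}, 7(3):310--323, 1999.

\bibitem{Bou11}
A.~Bouillard.
Composition of service curves in Network Calculus.
In \emph{International Workshop on Worst-Case Traversal Time (WCTT)}, 2011.

\bibitem{Bou26}
A.~Bouillard.
Sub-additive service curves in the Network Calculus analysis.
arXiv:2604.18370, 2026.

\bibitem{BBL18}
A.~Bouillard, M.~Boyer, and E.~Le~Corronc.
\emph{Deterministic Network Calculus: From Theory to Practical Implementation}.
Wiley-ISTE, 2018.

\bibitem{BJT10}
A.~Bouillard, L.~Jouhet, and \'E.~Thierry.
Comparison of different classes of service curves in Network Calculus.
In \emph{International Workshop on Discrete Event Systems (WODES)}, 2010.

\bibitem{Chang2000}
C.-S. Chang.
\emph{Performance Guarantees in Communication Networks}.
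Springer, 2000.

\bibitem{Cruz91}
R.~L. Cruz.
A calculus for network delay, part I: Network elements in isolation.
\emph{IEEE Transactions on Information Theory}, 37(1):114--131, 1991.

\bibitem{HCS24}
A.~Hamscher, V.-C. Constantin, and J.~B. Schmitt.
Extending Network Calculus to deal with min-plus service curves in multiple flow scenarios.
In \emph{IEEE Real-Time and Embedded Technology and Applications Symposium (RTAS)}, 2024.

\bibitem{HWS25}
A.~Hamscher, L.~Wildberger, and J.~Schmitt.
Per-flow performance guarantees in networked systems with complex feedback structures.
In \emph{Euromicro Conference on Real-Time Systems (ECRTS)}, LIPIcs 335, article 18, 2025.

\bibitem{LT2001}
J.-Y. Le~Boudec and P.~Thiran.
\emph{Network Calculus: A Theory of Deterministic Queuing Systems for the Internet}.
LNCS 2050, Springer, 2001.

\end{thebibliography}

\end{document}
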